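# When Does GP-UCB Evaluate Few Unique Candidates on Its Own?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Gaussian process inference is cheap when the history contains few unique candidates, and existing methods achieve this by restricting switches. We ask whether unmodified GP-UCB, maximizing its acquisition function exactly over a continuum, ever selects the same point twice. For Matérn priors on an interval there is a sharp transition at smoothness $\nu=1/2$. If $\nu\le 1/2$, GP-UCB evaluates only $\widetilde\Theta(\sqrt T)$ unique candidates in $T$ steps. If $\nu>1/2$, or the kernel is Gaussian, it almost surely repeats no interior point after leaving its first one. We also show that GP-UCB rarely moves far, in any dimension. For Gaussian and Matérn kernels on $\delta$-separated sets, this bounds the expected number of unique candidates by $\widetilde O(\gamma_T\sqrt T/\delta^2)$, with no explicit dependence on the size of the set.

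## 1 Introduction

In Gaussian process (GP) optimization, a learner maximizes an unknown function $f$ over a set $\mathcal A$. At step $t$ it

1. picks a candidate $x_t$ that maximizes an acquisition function;
2. observes $y_t=f(x_t)+\eta_t$, with i.i.d. Gaussian noise $\eta_t$;
3. updates its posterior.

The cost of the update depends on $q_T$, the number of *unique* points among $x_1,\dots,x_T$. Calandriello et al. [4] exploit this with MINI-GP-UCB, which holds each candidate for a prescribed number of steps. It guarantees $q_T=O(\gamma_T)$, where $\gamma_T$ is the maximum information gain. They also observe that a baseline without this rule uses few unique candidates on their finite benchmark, and they leave open how to bound $q_T$ when nothing is enforced.

On a finite set, repetitions are eventually unavoidable. We therefore start from a continuum, where they are never forced. **Does the exact maximizer of the acquisition function land on a point that was already evaluated, and if so, how often?**

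### 1.1 Approaches to limiting unique candidates

The usual approach is **enforced replication**, as in rarely switching OFUL [1] and in [4]. These guarantees concern a modified algorithm. Plain GP-UCB [12] serves as the frequently switching baseline: for example, Dorn et al. [6] report 109 switches in 200 steps. Outside optimization, Binois et al. [2] show that an integrated-variance design criterion can prefer a replicate to a new point.

The closest mechanism to ours is the **stickiness of noisy leaders**. Devroye et al. [5] perturb experts by independent random walks and obtain $O(\sqrt{T\log N})$ leader changes among $N$ experts. For finite-armed UCB, Boone [3] studies streaks of pulls, and Kalvit and Zeevi [10] study sampling proportions. These analyses treat finitely many actions. In our setting the leader has arbitrarily close competitors, which share almost all of its noise.

We also use **localization** near the maximizer. This idea underlies results for Brownian motion [8, 13] and regret bounds for GP-UCB with smooth priors [9].

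### 1.2 Contributions

For $f$ drawn from the prior and an exploration parameter of order $\sqrt{\log T}$, we prove the following about unmodified GP-UCB.

| Candidates | Kernel | Expected unique candidates |
|---|---|---|
| $[0,1]$ | Matérn, $\nu\le1/2$ | $\widetilde\Theta(\sqrt T)$ |
| $[0,1]$ | Matérn, $\nu>1/2$, or Gaussian | $\Theta(T)$ |
| $\delta$-separated in $\mathbb R^d$, $\delta\le1$ | Matérn or Gaussian | $\widetilde O(\gamma_T\sqrt T/\delta^2)$ |

We know of no earlier sublinear bound on $q_T$ for this algorithm on a continuum. The last row follows from a movement bound that holds for every kernel with constant diagonal and every exploration parameter.

## 2 Preliminaries

**Notation.** A *run* is a maximal sequence of consecutive steps with the same candidate. Let $h_T$ be the number of runs started by step $T\ge2$, so that $q_T\le h_T$. Write $f^\star=\max_{\mathcal A}f$. Constants $C$ depend only on the kernel and may change between lines.

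**Gaussian processes.** We rescale so that the noise variance is 1. We assume $k(x,x)=\kappa^2$ and put $\bar T=T+\kappa^{-2}$. The Gaussian kernel is $\kappa^2e^{-|x-z|^2/2\ell^2}$. The Matérn kernel has spectral density proportional to $(2\nu/\ell^2+|\zeta|^2)^{-\nu-d/2}$.

Let $K_t$ be the kernel matrix of the history and $\mathbf k(z)=(k(x_i,z))_{i\le t}$. The posterior is given by
$$\mu_t(z)=\mathbf k(z)^\top(K_t+I)^{-1}\mathbf y_t,\qquad k_t(x,z)=k(x,z)-\mathbf k(x)^\top(K_t+I)^{-1}\mathbf k(z),$$
with $\sigma_t^2(x)=k_t(x,x)$. We will work with
$$D_t^2(x,z)=\operatorname{Var}_t(f(x)-f(z)),\qquad c_t(x,z)=\sigma_t^2(x)-k_t(x,z).$$
These satisfy
$$\sigma_t^2(z)-\sigma_t^2(x)=D_t^2(x,z)-2c_t(x,z).\tag{1}$$
For Matérn kernels $D_0$ increases with distance. If $\nu<1$, then $D_0(x,z)\asymp|x-z|^\nu$ on $[0,1]$.

Let $\|\cdot\|$ be the RKHS norm of $k$. Then $k_t$ is the reproducing kernel of $\|g\|_t^2=\|g\|^2+\sum_{i\le t}g(x_i)^2$. For $t\le T$ this is at most $\kappa^2\bar T\|g\|^2$, so
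$$\sigma_t^2\ge1/\bar T,\qquad D_t^2\ge D_0^2/(\kappa^2\bar T).\tag{2}$$
If $n$ past candidates lie within $D_0$-distance $r$ of $x$, averaging their feedback shows that
$$\sigma_t(x)\le n^{-1/2}+r.\tag{3}$$

Put $w_t=\sigma_{t-1}^2(x_t)$ and $v_t=\sigma_t^2(x_t)=w_t/(1+w_t)$. Then $k_t(x_t,\cdot)=k_{t-1}(x_t,\cdot)/(1+w_t)$, and
$$\mu_t=\mu_{t-1}+k_t(x_t,\cdot)(y_t-\mu_{t-1}(x_t)),\qquad \sigma_t^2\ge(1-v_t)\sigma_{t-1}^2.\tag{4}$$
With $\gamma_T=\max\frac12\log\det(I+K_T)$ over designs, $\sum_{t\le T} v_t\le\sum_{t\le T}\log(1+w_t)\le2\gamma_T$.

**GP-UCB.** The algorithm selects $x_{t+1}\in\arg\max_{\mathcal A}u_t$, where $u_t=\mu_t+\beta\sigma_t$. The parameter $\beta$ may depend on $T$ but not on $t$. Ties are broken by a fixed measurable rule.

**Lemma 2.1.** *Let $\mathcal A=[0,1]$ and $f\sim GP(0,k)$, with $k$ Matérn or Gaussian. There are $b=C\sqrt{\log T}\ge1$ and an event $\mathcal G$ of probability at least $1-1/T$ on which, for all $t\le T$ and all $x,z$:*

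- (G1) $|f(x)-\mu_t(x)|\le b\sigma_t(x)$;
- (G2) $|\mu_t(x)-\mu_t(z)|\le b\big(\sqrt{D_0^2(x,z)-D_t^2(x,z)}+\iota\big)$, *where* $\iota=1/(64\kappa\bar T)$;
- (G3) $|f(x)|\le b$, $|y_t|\le b$, *and* $\sum_{i\le T}\eta_i\mathbb 1\{0<x_i<1\}\le b\sqrt T$.

All proofs are in Appendix A.

## 3 Replication without a switching rule

### 3.1 When a candidate can be selected again

A rough kernel creates a kink in $u_t$ at each evaluated point. The point can be selected again only if the kink points upward, which gives a simple criterion.

**Lemma 3.1.** *Let $k$ be Matérn with $\nu\le1/2$. If $x\in(0,1)$ has been evaluated and maximizes $u_t$ over $[0,1]$, then the average feedback observed at $x$ is at least $u_t(x)$.*

### 3.2 When a candidate must be selected again

Good feedback at $x$ also raises the posterior mean at a neighbour $z$. The advantage that $x$ gains is proportional to $c_t(x,z)$. Call $x$ *balanced* at time $t$ if
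$$c_t(x,z)\ge\min\{\sigma_t^2(x)/2,\ D_t^2(x,z)/16\}>0\qquad\text{for all }z\in\mathcal A\setminus\{x\}.$$

**Lemma 3.2.** *Let $x$ be a balanced maximizer of $u_t$, and put $\sigma=\sigma_t(x)$. Suppose the next $n\le\sigma^{-2}$ evaluations are at $x$ and their average exceeds $\mu_t(x)+18\beta\sigma$. Then $x$ is the unique maximizer of $u_{t+n}$.*

Many points are not balanced, such as those just beyond the edge of the data. The key fact is that, for rough kernels, GP-UCB avoids them. Define $\varepsilon$ by $D_0^2(0,\varepsilon)=1/(8\bar T)$.

**Lemma 3.3.** *In the setting of Lemma 2.1, let $k$ be Matérn with $\nu\le1/2$ and let $\beta\ge12b$. On $\mathcal G$, for every $t\le T$, any maximizer of $u_t$ that lies in $[\varepsilon,1-\varepsilon]$ is balanced.*

## 4 Analysis of the number of unique candidates

### 4.1 Rough kernels

**Theorem 4.1.** *Let $\mathcal A=[0,1]$, let $k$ be Matérn with $\nu\le1/2$, and let $f\sim GP(0,k)$. If $\beta\ge12b$, then*
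$$\mathbb E q_T\le\mathbb E h_T\le C\beta^{1+1/\nu}\sqrt T\log T,\qquad \mathbb P\big(q_T<\sqrt T/4\big)\le\frac{C\beta\log T}{\sqrt T}.$$

*Sketch of proof.* By Lemmas 3.2 and 3.3, a run continues while a random walk with drift $-O(\beta\sigma)$ stays positive. Its expected length is therefore $\Omega(1/(\beta\sigma))$. This bounds the number of runs by about $\beta\sum_t\sigma_{t-1}(x_t)$, which is $\widetilde O(\sqrt T)$ by localization.

Conversely, by Lemma 3.1 the feedback at each interior point, excluding its last value, averages more than $f^\star$ by a margin. The last values must cancel this surplus, so there must be many of them. ∎

With constant probability, storing the exact posterior on unique candidates as in [4] thus takes $\widetilde O(T)$ space instead of $O(T^2)$. No decision of the algorithm has to change.

### 4.2 Smooth kernels

**Theorem 4.2.** *Let $\mathcal A=[0,1]$, and let $k$ be Gaussian or Matérn with $\nu>1/2$. For any $f$ and $\beta\ge0$, the following holds almost surely for all $t$: if $x_{t+1}\in(0,1)$ was evaluated before, then $x_1=\dots=x_{t+1}$.*

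*If moreover $f\sim GP(0,k)$ and $\beta\ge b$, then on $\mathcal G$,*
$$q_T\ge T-12\beta^2/\Delta^2,\qquad \Delta=f^\star-\max\{f(0),f(1),f(x_1)\}.$$

Since $\mathbb P(\Delta>0)>0$, we get $\mathbb E q_T=\Theta(T)$ for polylogarithmic $\beta$.

### 4.3 Separated candidates in any dimension

With a smooth kernel GP-UCB keeps moving, but few of its moves are long. Put $\bar\sigma_t=\max\{\sigma_t(x_t),\sigma_t(x_{t+1})\}$.

**Theorem 4.3.** *Let $\mathcal A\subset\mathbb R^d$ be compact, $k$ continuous and $\beta\ge0$. Assume $\|f\|\le F$, or assume $f\sim GP(0,k)$ and set $F=0$. Let*
$$\Gamma=\big((1+\beta)(1+\gamma_T)+F\sqrt{\gamma_T}\big)\sqrt{\log T}.$$
*Then, for an absolute constant $C$,*
$$\mathbb E\sum_{t<T}\frac{D_t^2(x_t,x_{t+1})}{\bar\sigma_t^2}\le C\Gamma\sqrt{\bar T}.$$

To instantiate this, set $\ell_*=\ell(\nu+d/2)/\sqrt{2\nu}$ for Matérn kernels and $\ell_*=\ell\big(8\log(3\kappa\sqrt{\bar T})\big)^{1/2}$ for the Gaussian kernel.

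**Corollary 4.4.** *For these kernels, $\mathbb E\sum_{t<T}\min\{1,|x_{t+1}-x_t|^2/\ell_*^2\}\le C\Gamma\sqrt{\bar T}$. If distinct candidates are at distance at least $\delta$, then*
$$\mathbb E q_T\le\mathbb E h_T\le1+C\Gamma\sqrt{\bar T}\max\{1,\ell_*^2/\delta^2\}.$$

This covers Gaussian kernels on grids and on binary encodings, and it needs no assumption on gaps.

## 5 Conclusions, limitations and open questions

On an interval with a Matérn prior, GP-UCB evaluates few unique candidates on its own exactly when $\nu\le1/2$. In that case the number is $\sqrt T$ up to logarithmic factors.

The transition is proved only in one dimension. Theorem 4.1 needs a sufficiently large constant in $\beta$, and its logarithmic factors are not matched. Corollary 4.4 is informative only when $\Gamma$ is well below $\sqrt T$, and we do not know whether its dependence on $\gamma_T$ and $\delta$ is tight.

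All results assume Gaussian noise and exact maximization. Expected improvement and Thompson sampling remain open.

## A Proofs

### A.1 Proof of Lemma 2.1

At fixed points, (G1) and (G3) follow from Gaussian and sub-Gaussian tail bounds.

For (G2), $M_t=\mu_t(x)-\mu_t(z)$ is a martingale in the filtration of the observations. Its increments are conditionally Gaussian, with total variance $V_t=D_0^2-D_t^2\le4\kappa^2$. By [1, Theorem 1] in dimension one, with probability $1-p$,
$$M_t^2\le(V_t+\iota^2)\log\frac{V_t+\iota^2}{\iota^2p^2}\quad\text{for all }t.$$

Take a union bound over a grid of $T^C$ points. The following facts extend the bounds to $[0,1]$.

- The path $f$ is Hölder with an integrable constant, by Kolmogorov's criterion.
- The mean $\mu_t$ is $|\mathbf y_t|$-Lipschitz for $D_0$, because $\|\mu_t\|\le|\mathbf y_t|$.
- Both $\sigma_t$ and the pseudometric $\sqrt{D_0^2-D_t^2}$ are 1-Lipschitz for $D_0$.

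For a fine enough polynomial grid, the discretization errors are below $\min\{\iota,\bar T^{-1/2}\}$, except with probability $1/(2T)$. By (2), they are absorbed by enlarging $b$. ∎

### A.2 Proof of Lemma 3.1

The value $u_t(z)$ is a smooth function of the vector $\mathbf k(z)$. At $z=x$, its $i$-th partial derivative is
$$\big[(K_t+I)^{-1}(\mathbf y_t-\beta\mathbf k(x)/\sigma_t(x))\big]_i=y_i-\mu_t(x_i)-\beta k_t(x_i,x)/\sigma_t(x).$$
This equals $y_i-u_t(x)$ when $x_i=x$.

Let $d_r=D_0^2(x,x+r)$, which is at least $r/C$ for small $r>0$. Moving to $x\pm r$ changes the coordinates with $x_i=x$ by $-d_r/2$. The other coordinates are smooth at $x$, so their first-order changes cancel between the two sides. Hence
$$u_t(x+r)+u_t(x-r)-2u_t(x)=-d_r\sum_{i:x_i=x}(y_i-u_t(x))+O(d_r^2).$$
The left side is nonpositive. Divide by $d_r$ and let $r\to0$. ∎

### A.3 Proof of Lemma 3.2

Fix $z\ne x$. Put $\rho=k_t(x,z)/\sigma^2<1$ and $\omega^2=\operatorname{Var}_t(f(z)\mid f(x))\le D_t^2(x,z)$.

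After the $n$ evaluations, the variance at $x$ is $\sigma'^2=\sigma^2/(1+n\sigma^2)\ge\sigma^2/2$. The mean at $x$ has risen by some $M>18\beta n\sigma\sigma'^2$, and the mean at $z$ by $\rho M$. With $\varphi(s)=\sqrt{\rho^2s^2+\omega^2}-s$, it follows that
$$u_{t+n}(x)-u_{t+n}(z)\ge(1-\rho)M-\beta\big(\varphi(\sigma')-\varphi(\sigma)\big).$$

If $\rho\le1/2$, then $-\varphi'\le1\le2(1-\rho)$. Otherwise balance gives $\omega^2\le16(1-\rho)\sigma^2$, so for $s\in[\sigma',\sigma]$,
$$-\varphi'(s)\le1-\rho^2\Big(1-\frac{\omega^2}{2s^2}\Big)\le18(1-\rho).$$
Since $\sigma-\sigma'\le n\sigma\sigma'^2$, we get $u_{t+n}(x)>u_{t+n}(z)$ in both cases. ∎

### A.4 Proof of Lemma 3.3

**Step 1: a maximum principle.** We use the classical contraction property of Dirichlet forms. Put $\alpha=\nu+1/2\le1$ and $A=2\nu/\ell^2$. On $\mathbb R$ we have $\|g\|^2\propto\int(A+\zeta^2)^\alpha|\hat g|^2$.

For $\alpha=1$ this is proportional to $\int (Ag^2+g'^2)$. For $\alpha<1$, the identity
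$$(A+\zeta^2)^\alpha-A^\alpha\propto\int_0^\infty(1-e^{-s\zeta^2})e^{-sA}s^{-1-\alpha}\,ds$$
writes it as a positive mixture of $\int g^2$ and the forms $\iint(g(x)-g(z))^2e^{-(x-z)^2/4s}$. In both cases, clipping $g$ to $[0,1]$ does not increase $\|g\|_t$.

Minimum-norm interpolants of values in $[0,1]$ therefore take values in $[0,1]$. Equivalently, *the posterior regression of one value of $f$ on finitely many others has nonnegative coefficients with sum at most one*.

With one regressor, this gives $0\le k_t(x,z)\le\sigma_t^2(x)$. With two regressors and coefficients $a,a'$, it gives
$$|\operatorname{Cov}_t(f(x)-f(z),f(z'))|=|a\,c_t(x,z)-a'c_t(z,x)|\le D_t^2(x,z)\le D_0^2(x,z).\tag{5}$$

**Step 2: increments are learned slowly.** Write the posterior precision matrix of $(f(x),f(z))$ as
$$\begin{pmatrix}J_t+p&-J_t\\-J_t&J_t+p'\end{pmatrix}.$$
Step 1 gives $J_t,p,p'\ge0$. Put $\sigma=\sigma_t(x)$, $D=D_t(x,z)$ and $\rho=k_t(x,z)/\sigma^2$. Inverting the matrix,
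$$D^{-2}=J_t+\frac{pp'}{p+p'},\qquad \sigma^{-2}\ge p,\qquad \rho=\frac{J_t}{J_t+p'}.$$

Each observation adds to the precision a positive multiple of $(a,a')^\top(a,a')$, with $a,a'\ge0$. Hence $J_t\le J_0\le D_0^{-2}$, and so $D^{-2}-D_0^{-2}\le\min\{p,p'\}$.

If $\rho\ge1/2$, then $p'\le J_t\le D_0^{-2}$. Consequently
$$D_0^2\le2D^2,\qquad D_0^2-D^2\le\min\{D^2,\,2D^4/\sigma^2\}.\tag{6}$$

**Step 3: competitors at distance at least $\varepsilon$.** Let $x$ maximize $u_t$. If $\rho\le1/2$, then $c_t(x,z)\ge\sigma^2/2$ and we are done.

Otherwise (6) gives $D^2\ge1/(16\bar T)$. As $\max\{\sigma,D\}\le2\kappa$, maximality, (G2) and (6) give
$$\beta(\sigma_t(z)-\sigma)\le\mu_t(x)-\mu_t(z)\le\frac{2bD^2}{\max\{\sigma,D\}}.$$
Multiply by $\sigma_t(z)+\sigma\le3\max\{\sigma,D\}$ and use (1). This yields $\beta(D^2-2c_t(x,z))\le6bD^2$, and hence $c_t(x,z)\ge D^2/4$.

**Step 4: closer competitors.** Let $0<|z-x|<\varepsilon$, and take $z'=x\pm\varepsilon$ on the side of $z$. By (5) and (2), $c_t(x,z')\le\sigma^2/8$. Step 3 therefore gives $c_t(x,z')\ge D_t^2(x,z')/4$.

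Regress $f(z)$ on $(f(x),f(z'))$, with coefficients $a,a'$. Since $a+a'\le1$, we have $c_t(x,z)\ge a'c_t(x,z')$. With $X=f(x)-f(z)$ and $X'=f(x)-f(z')$,
$$a'=\frac{\operatorname{Cov}_t(X,X'\mid f(x))}{\operatorname{Var}_t(X'\mid f(x))}.$$

The denominator is at most $D_t^2(x,z')$. For the numerator, $\operatorname{Cov}_0(X,X')\ge D_0^2(x,z)/2$, because $D_0(z,z')\le D_0(x,z')$. By (5), conditioning on $t$ observations and then on $f(x)$ lowers this covariance by at most
$$(t+\sigma^{-2})D_0^2(x,z)D_0^2(x,z')\le D_0^2(x,z)/4.$$
Combining these bounds, $c_t(x,z)\ge D_0^2(x,z)/16\ge D_t^2(x,z)/16$. ∎

### A.5 Proof of Theorem 4.1

Both claims are trivial for bounded $T$, so we assume $T$ is large.

**Step 1: the near-optimal set.** Split $[0,1]$ into an even number $m$ of equal cells $I_i$. Let $3I_i$ be the open concentric interval of triple length. Take smooth bumps $0\le g_i\le1$ that equal 1 on $I_i$ and vanish outside $3I_i$. By scaling, $\|g_i\|\le Cm^\nu$.

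Set $\theta_m=c_0m^{-\nu}/\sqrt{\log m}$, with $c_0$ so small that $2\theta_m\|g_i\|\le(2\log m)^{-1/2}$. Define the events
$$B_i=\{\max_{I_i}f\ge f^\star-\theta_m\},\qquad E_i=\{\max_{I_i}f\ge\theta_m+\max_{[0,1]\setminus3I_i}f\}.$$

If $f\in B_i$, then $f+2\theta_mg_i\in E_i$. Under a shift of RKHS norm $a$, the Cameron–Martin log-likelihood ratio has law $N(a^2/2,a^2)$. Here it exceeds $3/2$ with probability at most $1/m$, so
$$\mathbb P(B_i)\le5\,\mathbb P(E_i)+1/m.$$
On $E_i$ all maximizers lie in $3I_i$, so at most three of the $E_i$ occur together. Hence $\sum_i\mathbb P(B_i)\le16$.

For the end cells we use stationarity, in the spirit of [11]. Let $M(L)=\mathbb E\max_{[0,L]}f$. The increment
$$M(L+r)-M(L)=\mathbb E\big(\max_{[0,r]}f-\max_{[r,L+r]}f\big)_+$$
is nonincreasing in $L$. Thus $\theta_m\mathbb P(E_1)\le M(1)-M(1-2/m)\le2M(1)/m$, and $\mathbb P(B_1)\le C/(m\theta_m)$. The last cell is symmetric.

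Let $s$ range over the $O(\log T)$ values $\kappa2^{-j}\ge\frac12\bar T^{-1/2}$ with $j\ge1$. Put $\mathcal N_s=\{f\ge f^\star-4\beta s\}$. Let $N_s$ be the least number of intervals of $D_0$-diameter at most $s/2$ that cover $\mathcal N_s$. We claim that
$$\mathbb EN_s\le C\beta^{2/\nu},\qquad \mathbb P\big(\mathcal N_s\not\subset[\varepsilon,1-\varepsilon]\big)\le C\beta s\log T.\tag{7}$$

Intervals of length $s^{1/\nu}/C$ are small enough for the cover, so (7) is immediate if $4\beta s>\theta_2$. Otherwise take the largest even $m$ with $\theta_m\ge4\beta s$. Then
$$\frac{\beta}{C\sqrt T}\le m^{-\nu}\le C\beta s\sqrt{\log T}.$$
Each cell therefore splits into at most $C\beta^{2/\nu}$ such intervals, which proves the first bound. Since $\varepsilon^\nu\le C/\sqrt T$ and $\beta$ is large, $\varepsilon\le1/m$. The second bound now follows from $1/(m\theta_m)\le m^{-2\nu}/(4\beta s)$.

**Step 2: the sum of standard deviations.** Let $n_s$ count the steps $t\le T$ with $\sigma_{t-1}(x_t)\in(s,2s]$. On $\mathcal G$,
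$$f^\star\le u_{t-1}(x_t)\le f(x_t)+2\beta\sigma_{t-1}(x_t),\tag{8}$$
so these steps lie in $\mathcal N_s$. By (3), $n_s\le CN_s/s^2$, and hence $sn_s\le s\sqrt{Tn_s}\le C\sqrt{TN_s}$. Summing over $s$,
$$\mathbb E\sum_{t\le T}\sigma_{t-1}(x_t)\le C\beta^{1/\nu}\sqrt T\log T.\tag{9}$$
The complement of $\mathcal G$ contributes at most $\kappa$ to this expectation.

Similarly, by (3) at most $C/s^2$ steps of scale $s$ lie within $\varepsilon$ of an endpoint. By (7), the total number $N_\partial$ of steps outside $[\varepsilon,1-\varepsilon]$ satisfies
$$\mathbb EN_\partial\le1+\sum_sC\beta s^{-1}\log T\le C\beta\sqrt T\log T.\tag{10}$$

**Step 3: survival of a run.** Let $S_j$ be a standard Gaussian random walk and $W=\{S_1,\dots,S_n>0\}$. Sparre Andersen's theorem [7] gives $\mathbb P(W)=\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$.

By optional stopping, $\mathbb E[S_n;W]$ is at most the mean undershoot at the first passage below zero. This is at most 1, because $\mathbb E[\eta-a\mid\eta>a]\le1$ for all $a\ge0$. For $\alpha\ge0$ with $n\alpha^2\le1$, a change of measure and Jensen's inequality give
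$$\mathbb P(S_j>\alpha j\ \ \forall j\le n)=\mathbb E\big[e^{-\alpha S_n-n\alpha^2/2};W\big]\ge\frac{e^{-5/2}}{2\sqrt n}\ge\frac1{25\sqrt n}.\tag{11}$$

**Step 4: the upper bound.** Let the algorithm continue after step $T$. Consider a run that starts at step $t+1\le T$ with candidate $x$, and put $\sigma=\sigma_t(x)$. Call the run *good* if $x$ is balanced at time $t$ and $\mu_t(x)-f(x)\le\beta\sigma$. This is determined by $f$ and $\eta_1,\dots,\eta_t$.

For a good run, set
$$\alpha=19\beta\sigma,\qquad n=\max\{1,\lfloor\alpha^{-2}\rfloor\},\qquad Y=\sqrt n\,\mathbb 1\{\text{the run has length at least }n\}.$$
The conditional mean of $Y$ is at least $1/25$. This is trivial for $n=1$, and otherwise follows from Lemma 3.2 and (11).

If $Y>0$, then $n\ge\alpha^{-2}/2$ and $(n-1)\sigma^2\le1$ give
$$Y\le\sqrt2\,\alpha n\le38\beta\sum_{i=0}^{n-1}\sigma_{t+i}(x).$$
Only the last run can extend past step $T$, and it has $Y\le\sqrt{\bar T}$. On $\mathcal G$, every run in $[\varepsilon,1-\varepsilon]$ is good, by Lemma 3.3. Therefore
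$$\mathbb Eh_T\le25\Big(38\beta\,\mathbb E\sum_{t\le T}\sigma_{t-1}(x_t)+\sqrt{\bar T}\Big)+\mathbb EN_\partial+1.$$
Now apply (9) and (10).

**Step 5: the lower bound.** On $\mathcal G$, (G1) and (2) give
$$\max u_t\ge f^\star+11b/\sqrt{\bar T}\ge L:=f^\star+6b/\sqrt T.$$
Apply Lemma 3.1 just before the last evaluation of each interior candidate. Its earlier values of $y_t-L$ have a nonnegative sum, and its last value is at least $-8b$ by (G3).

If at least $T/2$ steps are interior, it follows that
$$-8b\,q_T\le\sum_{t\le T:\,0<x_t<1}(y_t-L)\le b\sqrt T-3b\sqrt T.$$
Thus $q_T\ge\sqrt T/4$. Markov's inequality and (10) bound the probability that fewer than $T/2$ steps are interior. ∎

### A.6 Proof of Theorem 4.2

View $k$ as a function of $r=x-z$. It is $C^1$, analytic away from 0, and $k'(r)\ne0$ for $r\ne0$. Put $\varphi_{j,z}(x)=\partial_zk_j(z,x)$. The first two steps hold for every design.

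**Step 1: $\varphi_{j,z}$ has countably many zeros.** We have
$$\varphi_{j,z}(x)=k'(z-x)-\sum_{i\le j}\varphi_{j,z}(x_i)\,k(x_i-x).$$
So $\varphi_{j,z}$ is analytic near each of its zeros other than $z$, including zeros at design points. If the zeros accumulated away from $z$, the function would vanish on a whole half-line ending at $z$.

This is impossible. For $\nu>1$ and for the Gaussian kernel, its derivative at $z$ is $\operatorname{Var}_jf'(z)>0$. For $\nu\le1$, its one-sided derivatives at $z$ are infinite.

**Step 2: for $j\ge1$, $\sigma_j^2$ has countably many critical points.** It suffices to show that $Q=\mathbf k^\top(K_j+I)^{-1}\mathbf k$ is nonconstant on each component $I$ of $\mathbb R\setminus\{x_1,\dots,x_j\}$, since it is analytic there.

For the Gaussian kernel and for half-integer $\nu$, each coordinate of $\mathbf k|_I$ extends to an entire function. Its absolute value tends to $0$ or $\infty$ at $+\infty$. The extension of $Q$ therefore tends to $0$ or $\infty$, whereas $Q$ is positive and finite on $I$.

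For the remaining $\nu$, the Bessel expansion writes $k(r)$ as an analytic function plus $a\psi(r)(1+o(1))$, with $a\ne0$. Here $\psi(r)=r^{2\nu}\log|r|$ if $\nu$ is an integer, and $\psi(r)=|r|^{2\nu}$ otherwise. Let $x$ be an endpoint of $I$, evaluated $n$ times. Then $Q(x+r)$ is an analytic function plus $2n\sigma_j^2(x)a\psi(r)(1+o(1))$. No analytic function is asymptotic to a nonzero multiple of $\psi$, so $Q$ is nonconstant.

**Step 3: no repetitions.** Suppose $x_{t+1}=z\in(0,1)$ was evaluated before. Then $u_t'(z)=0$.

Put $d_i=\varphi_{i-1,z}(x_i)$. Step $i$ changes $\varphi_{i-1,z}$ by a multiple of $d_i$, and it changes $\mu'(z)$ by $d_i(y_i-\mu_{i-1}(x_i))/(1+w_i)$. If $d_i=0$ for all $i\le t$, then $k'(z-x_i)=0$ for all $i$, so all $x_i$ equal $z$.

Otherwise let $j\le t$ be the last index with $d_j\ne0$. Then $x_{j+1},\dots,x_t$ are zeros of $\varphi_{j,z}$. Moreover, either $z\in\{x_1,\dots,x_j\}$, or $z$ is one of these zeros, in which case $(\sigma_j^2)'(z)=2\varphi_{j,z}(z)=0$. By Steps 1 and 2, the tuple $(z,x_{j+1},\dots,x_t)$ lies in a countable set determined by $x_1,\dots,x_j$.

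Each such tuple determines $\sigma_t'(z)$. Since $d_j\ne0$, the equation $u_t'(z)=\mu_j'(z)+\beta\sigma_t'(z)=0$ then determines $y_j$ from the past. So $y_j$ lies in a countable set fixed before it is observed, which has probability zero. A union over $j$ and $t$ proves the first claim.

Only $0$, $1$ and $x_1$ can therefore be repeated. On $\mathcal G$, (8) and (3) allow each of them at most $4\beta^2/\Delta^2$ repetitions. ∎

### A.7 Proof of Theorem 4.3

Write $\gamma=\gamma_T$, $c_t=c_t(x_t,x_{t+1})$, $D_t=D_t(x_t,x_{t+1})$ and $e_t=f(x_t)-\mu_{t-1}(x_t)$.

**Step 1: two auxiliary bounds.** By (4), the conditional mean increment of $\|\mu_t-f\|_t^2$ is $v_t-(1-v_t)e_t^2$. Hence
$$\mathbb E\sum_{t\le T}(1-v_t)e_t^2\le F^2+2\gamma.\tag{12}$$
In the Bayesian case (12) holds as well, since $e_t^2$ has posterior mean $w_t$.

Next, let $G\ge0$ be convex and $\Lambda$-Lipschitz, with minimizer $\eta_0\in[-\infty,\infty]$, and let $\eta\sim N(0,1)$. Gaussian integration by parts, applied to $\operatorname{sign}(\eta-\eta_0)(G-\inf G)$, gives $\mathbb E|G'|\le\mathbb E[|\eta|G]$. Use $|\eta|\le a+(|\eta|-a)_+$ and $G\le\mathbb EG+\Lambda|\eta|$, with $a=\sqrt{2\log T}$. This gives
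$$\mathbb E|G'|\le(1+\sqrt{2\log T})\,\mathbb EG+\Lambda/T.\tag{13}$$

**Step 2: a first-order bound.** We show that for all $s>0$,
$$\mathbb E\sum_{t<T}|c_t|\,\mathbb 1\{\bar\sigma_t\le s\}\le C\Gamma s.\tag{14}$$

Call step $t$ *closing* if the product of the factors $1+w_i$ since the previous closing step, including $i=t$, exceeds 2. This is known before $y_t$ is observed. There are at most $3\gamma$ closing steps, and each contributes at most $2s$ to (14).

The other steps form at most $1+3\gamma$ blocks $(\tau,\tau']$. Within a block we have $v_t\le1/2$, $\sum v_t\le1$ and $\sigma_\tau^2\le2\sigma_t^2$.

Fix a block, and put $r=\sqrt2s$ and $S=\{z:\sigma_\tau(z)\le r\}$. If $S$ is empty, the block contributes nothing. Otherwise let $z_t$ maximize $u_{t-1}$ over $S$, with $z_t=x_t$ whenever $x_t\in S$. Define
$$G_t=\max_Su_t-u_t(z_t).$$
Given $f$ and the past, $G_t$ is a nonnegative, convex, $2r$-Lipschitz function of $\eta_t$. When $\bar\sigma_t\le s$, both $x_t$ and $x_{t+1}$ lie in $S$, so $G_t'=-c_t$ almost surely. By (13), it remains to bound $\mathbb E\sum G_t$.

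Over the block,
$$\sum_tG_t\le\sup_S(\mu_{\tau'}-\mu_\tau)+\sum_t\big(u_{t-1}(z_t)-u_t(z_t)\big).$$
The supremum is at most $r\|\sum_tk_t(x_t,\cdot)(\eta_t+e_t)\|_\tau$, and $\|k_t(x_t,\cdot)\|_\tau^2\le v_t$. The noise part is a martingale. So the supremum has conditional mean at most $r(1+\mathbb E\sum\sqrt{v_t}|e_t|)$.

By (4), each term of the last sum has conditional mean at most $r\sqrt{v_t}|e_t|+\beta rv_t$. Summing over blocks, and using Cauchy–Schwarz with (12),
$$\mathbb E\sum G_t\le r\Big(1+3\gamma+2\beta\gamma+4\sqrt{\gamma(F^2+2\gamma)}\Big).$$
This proves (14).

**Step 3: from $c_t$ to $D_t$.** Let $\psi(v)=\min\{v,s^2\}$. We claim that
$$D_t^2\,\mathbb 1\{\bar\sigma_t\le s\}\le2|c_t|\min\{1,s^2/\bar\sigma_t^2\}+\psi(w_{t+1})-\psi(v_t).$$
For $\bar\sigma_t\le s$ this follows from (1). Otherwise the only case to check is $w_{t+1}<s^2<v_t$. There, (1) gives $s^2-w_{t+1}\le(s^2/v_t)(v_t-w_{t+1})\le2c_ts^2/v_t$, as required.

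Since $\psi(w_t)-\psi(v_t)\le s^2v_t$, the $\psi$ terms sum to at most $s^2(1+2\gamma)$. Also,
$$\min\{1,s^2/\bar\sigma_t^2\}=\int_s^\infty2s^2r^{-3}\,\mathbb 1\{\bar\sigma_t\le r\}\,dr.$$
So (14) gives $H(s):=\mathbb E\sum_{t<T} D_t^2\mathbb 1\{\bar\sigma_t\le s\}\le C\Gamma s$ for $s\le1$.

At most $3\gamma$ steps have $\bar\sigma_t>1$, and always $D_t\le2\bar\sigma_t$. Using (2),
$$\mathbb E\sum_{t<T}\frac{D_t^2}{\bar\sigma_t^2}\le12\gamma+H(1)+\int_{\bar T^{-1/2}}^1\frac{2H(s)}{s^3}\,ds\le C\Gamma\sqrt{\bar T}.\qquad∎$$

### A.8 Proof of Corollary 4.4

It suffices to show that for every design of size $t\le T$,
$$\min\{1,|x-z|^2/\ell_*^2\}\,\sigma_t^2(x)\le11D^2,\qquad D=D_t(x,z).\tag{15}$$

Translate so that $z=0$. Let $p$ be the normalized spectral density, and take all norms in $L^r(p)$. Posterior variance is the least error of a linear estimator. So for some $a\in\mathbb R^t$,
$$D^2=\kappa^2\|R\|_2^2+|a|^2,\qquad R(\zeta)=e^{i\zeta\cdot x}-1-\sum_ja_je^{i\zeta\cdot x_j}.$$

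We first show that $\kappa^2\|R(\cdot+\omega)\|_2^2\le eD^2$ whenever $|\omega|\le1/\ell_*$. For Matérn kernels this holds because $\log p$ is $\ell_*$-Lipschitz.

For the Gaussian kernel, direct computation gives $\|e^{i\zeta\cdot x}-1\|_4^4\le3\|e^{i\zeta\cdot x}-1\|_2^4$. With (2), this yields $\kappa\|R\|_4\le MD$ for $M=3\kappa\sqrt{\bar T}$. Put $n=8\log M$ and $\Lambda=p(\cdot-\omega)/p$, so that $\|\Lambda\|_n=e^{(n-1)\ell^2|\omega|^2/2}\le\sqrt e$. By Hölder's inequality,
$$\kappa^2\|R(\cdot+\omega)\|_2^2\le\kappa^2\|R\|_2^{2-4/n}\|R\|_4^{4/n}\|\Lambda\|_n\le eD^2.$$

In both cases, subtracting $R$ from its shift removes the constant term:
$$R(\zeta+\omega)-R(\zeta)=(e^{i\omega\cdot x}-1)e^{i\zeta\cdot x}-\sum_ja_j(e^{i\omega\cdot x_j}-1)e^{i\zeta\cdot x_j}.$$
This is the residual of a linear estimator of $(e^{i\omega\cdot x}-1)f(x)$. Hence
$$|e^{i\omega\cdot x}-1|^2\sigma_t^2(x)\le2eD^2+2\kappa^2\|R\|_2^2+4|a|^2\le(2e+4)D^2.$$
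Choose $\omega$ parallel to $x$, with $\omega\cdot x=\min\{1,|x|/\ell_*\}$. Since $|e^{i\theta}-1|^2\ge\frac{11}{12}\theta^2$ for $|\theta|\le1$, (15) follows. ∎
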